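# Memory Cost of Adaptation with Fixed Weights: An Exponential Gap Between Open-Loop and Closed-Loop System Identification

Claude

*Autonomous unpublished manuscript*

A recurrent neural network with fixed weights can adapt to a constant unknown environment over a finite time interval. This letter asks how much memory is needed to remain accurate at every sufficiently late time, with neither observability nor persistent excitation, for plants with a bounded response and additive gaussian noise. If the input is digital and exogenous and the plant is Lipschitz in its past outputs, then a fixed-weight network with fair coins suffices whose size is polynomial in that of a circuit describing the plant. If the input may come from an arbitrary feedback law, then a plant consisting of one neuron with $m$ unknown binary weights already requires on the order of $2^m$ bits. This is so even for an identifier with adjustable weights, coins, and a free clock. For static plants with $m$-bit inputs and a binary response, the least memory is determined, within a factor $O(m)$, by the Littlestone dimension in the first case and by the star number in the second.

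## 1 Introduction

The neural filtering theorem of Lo (1994) says that a recurrent network can approximate an optimal filter over any finite time interval. Since the signal may depend on an unknown environment, a network can adapt while its weights stay fixed (see also Cotter & Conwell, 1990; Younger, Conwell, & Cotter, 1999). Such a network is called accommodative. Lo (2009) compared an accommodative series-parallel identifier with the optimal identifier that is told the environment, and reported that a constant environment can be accommodated even if it is unobservable. The network obtained there depends on the length of the time interval, and its size is not estimated.

Guarantees for unbounded time have used further hypotheses. Tyukin, Prokhorov, and van Leeuwen (2008) assume excitation and small bounded noise. Bishop and Bonilla (2023) assume stationary observations and a contracting filter. Without such hypotheses, an input may be absent for arbitrarily long, and what was learned about it must survive the noise received in the meantime. Failures of this kind are called drift and bursting, and they have been analyzed for particular classes of adaptive algorithms (Anderson, 1985; Tsakalis, 1997).

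The question is then whether a finite network can avoid these failures forever, and how large it must be. Section 2 formulates it for a constant environment, a bounded response, and additive gaussian noise. Section 3 shows that for a continuous plant on compact sets, one deterministic network works for all time and all feedback laws. Its memory may be exponential in the number of unknown parameters. Section 4 shows that polynomially many neurons, with fair coins, suffice if the input is digital and exogenous and the plant is Lipschitz and has a small circuit. The plant may feed back its own analog outputs. Section 5 shows that exponential memory can be unavoidable under feedback inputs, whatever learning rule is used. Section 6 determines both memory requirements, up to a factor of the input length, for static plants with digital input and binary response.

For the latter plants, a single bit of measurement separates the two regimes. Suppose that the feedback loop sees the plant output through a fixed quantizer. An identifier that reads the same quantizer is subject to the closed-loop lower bound. An identifier that reads one more bit achieves the open-loop upper bound.

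The closest earlier theory is that of inference with finite memory from identically distributed observations (Hellman & Cover, 1970; surveyed by Berg, Ordentlich, & Shayevitz, 2023). There, a clock removes the limitation of finite memory (Cover, 1969). Here it does not. Memory bounds are also known for continual learning (Chen, Papadimitriou, & Peng, 2022) and for unlearning, where the star number gives an upper bound (Cherapanamjeri, Garg, Rajaraman, Sekhari, & Shetty, 2025). Those problems concern finite data or finitely many tasks. Our identifier may make any finite number of errors, and the obstacle is noise. Kaplan, Mansour, Nissim, and Stemmer (2021) separate oblivious from adaptive data streams using an adversary that watches the algorithm's answers. Our feedback loop watches only the plant. Other ideas are credited where they are used.

Active noise control, the application discussed by Lo (2009), illustrates the setting. The identifier runs indefinitely on finite-precision hardware, probing signals are unwelcome, and the input often depends on earlier measurements.

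## 2 Formulations of Identification with Finite Memory

The plants considered satisfy, for $t=1,2,\dots$,

$$y(t)=g(x(t),\theta)+\xi_t, \tag{2.1}$$

$$x(t)=(\bar y(t-1),\dots,\bar y(t-p),u(t)). \tag{2.2}$$

The function $g$ is known, measurable, and $[0,1]$-valued. The environment $\theta\in\Theta$ is constant and unknown. The $\xi_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. The symbol $\bar y$ denotes $y$ clipped to $[-R,R]$, for a fixed positive integer $R$. The initial outputs are arbitrary constants, and $u(t)$ may include delayed inputs. The input is *digital* if $u(t)\in\{0,1\}^m$ with $m\ge1$. The plant is *static* if $p=0$.

We distinguish three classes of inputs.

- An *exogenous* input is independent of the noise.
- A *feedback* input $u(t)$ is a measurable function of $t$, of $y(1),\dots,y(t-1)$, and of a random element independent of the noise.
- A *$Q$-feedback* input is a feedback input that sees each $y$ only through $Q(y)$. Here $Q(y)$ is the cell containing $y$ in a fixed partition of the line into finitely many nondegenerate intervals.

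No input has access to the identifier's state, output, or coins. Constants may depend on $\sigma$, $R$, and $Q$.

An *identifier with $B$ bits* has a state $s(t)$ in a set $S$ with $|S|\le2^B$. It produces its prediction $\alpha(t)\in[0,1]$ from $(t,s(t),x(t))$, and its next state from $(t,s(t),x(t),y(t))$. Both rules are arbitrary measurable rules and may use fresh randomness. Finite-precision adaptive networks are included, their adjustable weights being part of the state. Gain schedules and computation are free.

An *accommodative network* is a time-invariant identifier of the following form. Binary state neurons are fed back, with unit delay, through a multilayer network of threshold neurons with fixed weights. The prediction is a fixed linear combination of neurons that do not depend on $y(t)$. A network *with coins* also has neurons that emit independent fair bits. Threshold neurons can realize Boolean gates and can extract the binary digits of a bounded real number, one neuron per digit. We therefore describe networks as digital circuits with comparators.

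## 3 Accommodating a Constant Environment for All Time

The optimal identifier that is told $\theta$ predicts $g(x(t),\theta)$. As in Lo (2009), we compare with it at each late time.

**Definition 1.** An identifier is *$(\epsilon,\delta)$-accurate* for a class of inputs if, for every $\theta$ and every input in the class,

$$\limsup_{t\to\infty}\Pr\big(|\alpha(t)-g(x(t),\theta)|>\epsilon\big)\le\delta. \tag{3.1}$$

Throughout, $0<\delta<1/2$. Condition 3.1 bounds the upper limit of the mean square error by $\epsilon^2+\delta$. Conversely, it holds if that upper limit is at most $\epsilon^2\delta$. Our results therefore apply to the mean square criterion as well.

The first theorem uses Hellman and Cover's (1970) device of acting only on observations with an extreme likelihood ratio.

**Theorem 1.** *Let $F$ be a set of $M$ measurable $[0,1]$-valued functions of $x$ such that each $g(\cdot,\theta)$ is uniformly within $\gamma>0$ of a member of $F$. There is a deterministic time-invariant identifier with $M$ bits such that, for every $\theta$ and every feedback input, with probability at least $1-\delta$,*

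$$|\alpha(t)-g(x(t),\theta)|\le3\gamma\quad\text{for all but finitely many }t.$$

*In particular, it is $(3\gamma,\delta)$-accurate. It is an accommodative network if $x$ is bounded and the members of $F$ depend on finitely many binary digits of $x$. Such an $F$ exists for every $\gamma$ if $x$ and $\theta$ range over compact Euclidean sets and $g$ is continuous.*

**Proof.** The state is a nonempty set $V\subseteq F$, initially $F$. Let $a_-$ and $a_+$ be the least and greatest values of $f(x(t))$ over $f\in V$, and predict $\alpha(t)=(a_-+a_+)/2$. Call $t$ *open* if $a_+-a_->4\gamma$. Put $\tau=\sigma^2\ln(M/\delta)/(2\gamma)$. At an open time, delete all minimizers if $y(t)>\alpha(t)+\tau$, and all maximizers if $y(t)<\alpha(t)-\tau$. Otherwise leave $V$ unchanged.

Let $q_t$ be the probability of a deletion at time $t$, given the past and $x(t)$. Then $\sum_tEq_t\le M$. At open times $q_t\ge\bar\Phi((\tau+1)/\sigma)$, where $\bar\Phi$ is the standard normal tail. Hence, almost surely, only finitely many times are open.

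Let $f^*\in F$ be within $\gamma$ of $g(\cdot,\theta)$. If $f^*$ is a minimizer at an open time, then $g(x(t),\theta)<\alpha(t)-\gamma$. Its conditional probability of deletion is therefore at most

$$\bar\Phi\Big(\frac{\tau+\gamma}{\sigma}\Big)\le e^{-2\tau\gamma/\sigma^2}\,\bar\Phi\Big(\frac{\tau-\gamma}{\sigma}\Big)\le\frac{\delta}{M}\,q_t .$$

The case of a maximizer is symmetric. Summing over $t$ shows that $f^*$ survives forever with probability at least $1-\delta$. On that event the error is at most $3\gamma$ at every time that is not open.

Under the digit assumption, $\alpha(t)$ takes finitely many values, so finitely many comparators suffice. The last assertion follows from uniform continuity. ∎

## 4 Exogenous Digital Inputs Allow Polynomial Size

In this section the input is digital and $\gamma\le1/2$ is a power of $1/2$. Let $Z$ be the set of regressors whose $p$ output coordinates lie on a chosen dyadic grid. Write $[x]\in Z$ for $x$ rounded down to the grid.

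**Definition 2.** A *$\gamma$-description of size $L$* consists of such a grid and a Boolean circuit with at most $L$ gates and input bits in total. The circuit computes in binary a number $f(z,w)\in[0,1]$ from $z\in Z$ and a bit string $w$. For each $\theta$ we require that:

1. some $w$ satisfies $|g(x,\theta)-f([x],w)|\le\gamma$ for all $x$;
2. $g(\cdot,\theta)$ is $2^L$-Lipschitz in the output coordinates, in the maximum norm.

We need two lemmas. The first concerns learning without noise.

A *label* is a multiple of $\gamma$ in $[0,1]$. A *learner* assigns a function $h_v:Z\to[0,1]$ to each list $v$ of pairs $(z,b)$, where $b$ is a label. A list is *admissible* if each of its pairs satisfies $|b-h_{v'}(z)|>2\gamma$, with $v'$ the part of the list preceding that pair. It is *sound* for $\theta$ if each pair satisfies $|b-g(z,\theta)|\le\gamma$. The learner has *bound $D$* if no admissible list of length $D$ is sound for any $\theta$.

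The following is the halving method with a small committee, as in Bshouty, Cleve, Gavaldà, Kannan, and Tamon (1996).

**Lemma 1.** *A $\gamma$-description of size $L$ yields a learner with bound $3L$ for which $h_v$ is the median of $8L+9$ functions $f(\cdot,w)$. For lists of length at most $3L$, these strings $w$ can be computed in space polynomial in $L$ and $\log(1/\gamma)$.*

**Proof.** Let $V_v$ be the set of strings $w$ with $|f(z,w)-b|\le2\gamma$ for all $(z,b)$ in $v$. If $V_v$ is empty, use arbitrary strings. Otherwise call $w\in V_v$ *low at $z$* if fewer than a quarter of the $w'\in V_v$ satisfy $f(z,w')\le f(z,w)$. Define *high* symmetrically. Fewer than a quarter of the members are low, and fewer than a quarter are high.

Draw $8L+9$ members independently and uniformly. If the median member at $z$ is low, then more than half of the sample is low. By Hoeffding's inequality this has probability less than $e^{-L-1}$. The same holds for high. Since $|Z|\le2^L$, some sample has a median that is neither low nor high at any $z$. Exhaustive search finds the first such sample in polynomial space.

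Each admissible pair now removes at least a quarter of $V_v$. A sound list retains the string $w$ of definition 2. Since $2^L(3/4)^{3L}<1$, the bound follows. ∎

The second lemma concerns Markov chains with an arbitrary schedule. Fix $0<\lambda\le1/2$ and a set of at most $n$ points. An *exchange* along a pair $\{v,c\}$ is a stochastic matrix that moves $v$ to $c$ with probability $q$, moves $c$ to $v$ with probability $q'$, and otherwise does nothing. We require $q,q'\in[\lambda,1/2]$.

Part 1 below is a known consensus result (Lorenz, 2005; Moreau, 2005). Part 2 is a dual form of the finiteness of Chazelle's (2011) total energy. We give direct proofs.

**Lemma 2.** *Let $P_0,P_1,\dots$ be exchanges along pairs $\{v_j,c_j\}$.*

1. *Suppose a positive vector $\pi$ satisfies $\pi(v)q=\pi(c)q'$ for every exchange. Let $\mu_{j+1}=\mu_jP_j$ and $\phi_j=\mu_j/\pi$. Then $\max\phi_j$ is nonincreasing, and $\phi_j(v)-\phi_j(c)\to0$ for every pair used infinitely often.*
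2. *If $d_0=0$ and $d_{j+1}=d_jP_j+\beta_j(1_{c_j}-1_{v_j})$ with $|\beta_j|\le\beta$, then $d_j(A)\le\beta(2/\lambda)^n$ for all $j$ and all sets $A$.*

**Proof.** An exchange replaces $\phi(v)$ by $(1-q)\phi(v)+q\phi(c)$, and $\phi(c)$ by $q'\phi(v)+(1-q')\phi(c)$. These are averages with weights at least $\lambda$, so the maximum does not increase.

After some time, only pairs used infinitely often occur. Consider a connected component of the graph of these pairs, with extreme values $a_-\le a_+$ at such a time. Start with a set $A$ consisting of one maximizer, and add a point whenever it is exchanged with a member of $A$. By induction, $\phi\ge a_-+\lambda^{|A|-1}(a_+-a_-)$ on $A$. Eventually $A$ is the whole component. The oscillation on the component, which never increases, has then been multiplied by at most $1-\lambda^n$. Repetition proves part 1.

For part 2, put $a_k=\beta(2/\lambda)^{n-k}$ and $G(k)=a_1+\dots+a_k$, with $G(0)=0$. We show by induction that $d_j(A)\le G(|A|)$ for every $A$. A step does not change $d(A)$ if $A$ contains both or neither of $v,c$. By symmetry, suppose that $v\in A$, $c\notin A$, and $|A|=k$. The new value is at most

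$$q\,d(A\setminus\{v\})+q'd(A\cup\{c\})+(1-q-q')\,d(A)+\beta\le G(k)-qa_k+q'a_{k+1}+\beta .$$

This is at most $G(k)$, since $qa_k\ge2a_{k+1}$ and $a_{k+1}\ge\beta$. Finally, $G(n)\le\beta(2/\lambda)^n$. ∎

The main theorem of this section follows.

**Theorem 2.** *Let the plant have digital input and a $\gamma$-description of size $L$. There is an accommodative network with coins, with a number of neurons polynomial in $L$, $1/\gamma$, and $\log(1/\delta)$, that is $(5\gamma,\delta)$-accurate*

*(a) for all exogenous inputs, or*

*(b) if the plant is static, for all $Q$-feedback inputs.*

*In case (b), the network reads from $y(t)$ only $Q(y(t))$ and one further bit.*

**Proof.** We obtain failure probability $5\delta$, which suffices after rescaling. Fix the learner of lemma 1, with bound $D$. Write $\langle a\rangle$ for the largest power of $1/2$ not exceeding $a$. A coin with such a bias is a conjunction of fair coins.

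*Step 1: Symbols and probes.* We define a sequence of *symbols* $e(t)$ that becomes deterministic after conditioning. We also define a finite set of *probes* $i$, each having a symbol and a regressor $z_i\in Z$.

In case (a), condition on the input sequence and put $e(t)=u(t)$. The probes are the points of $Z$, and the symbol of a probe is its input part. An occurrence of this symbol at time $t$ is a *hit* for probe $i$ if the output coordinates of $x(t)$ are within $\eta$ of those of $z_i$. The width $\eta\le1$ is chosen in step 2. The gaussian density is bounded below on bounded sets. Hence, given the history through time $t-p-1\ge0$, an occurrence at $t$ is a hit with probability at least $\rho=(c_0\eta)^p$, for a constant $c_0\in(0,1]$. The *reading* at time $t$ is the indicator of $y(t)>0$. Put $\psi_i(a)=\Pr(a+\xi_1>0)$.

In case (b), condition on the random element of the loop and on all the cells $Q(y(t))$. Put $e(t)=(u(t),Q(y(t)))$. The $y(t)$ are then independent gaussians restricted to their cells. Indeed, one may generate the cell first and the position within it from a separate random number, which the loop never uses. The probes are the symbols themselves, every occurrence is a hit, and $\rho=1$. Fix an interior point of each cell, and let the reading indicate whether $y(t)$ exceeds the point of its cell. Let $\psi_i(a)$ be the probability of reading 1 for $N(a,\sigma^2)$ restricted to the cell of probe $i$. Its derivative is $\sigma^{-2}$ times the covariance of $y$ and the reading under this law, and is therefore positive.

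In both cases the reading at a hit has conditional mean $\psi_i(g(x(t),\theta))$. Only a constant number of distinct functions $\psi_i$ occur, and $\kappa\le\psi_i'\le1/\kappa$ on $[0,1]$ for a constant $\kappa$ that is a power of $1/2$.

Let $J=O(|Z|)$ be the number of probes. There are at most $J$ symbols. Set

$$n=\big(1+J(1+1/\gamma)\big)^D,\quad r=\langle\delta/2\rangle,\quad \lambda=\langle\delta r^D/n\rangle,\quad \beta=\delta(\lambda/2)^n. \tag{4.1}$$

*Step 2: Reproducible measurements.* We use random rounding, as in Impagliazzo, Lei, Pitassi, and Sorrell (2022). Put $\Delta=\kappa\gamma/2$. For each integer $l$, the set

$$\{a\in[0,1]:l\Delta\le\psi_i(a)<(l+2)\Delta\}$$

is an interval of length at most $\gamma$. A table with $O(1/\gamma)$ entries assigns to $\psi_i$ and $l$ a label within $\gamma$ of every point of this interval.

Let $\zeta=\langle\delta\Delta/(5J)\rangle$ and $\eta=\kappa\zeta2^{-L}$. At its first step the network draws and stores $U$, uniform on the multiples of $\zeta$ in $[0,\Delta)$. It converts any frequency $a\in[0,1]$ into the table entry for $l=\lfloor(a-U)/\Delta\rfloor$. The *canonical label* $b^*(i)$ is the label so obtained from $\psi_i(g(z_i,\theta))$. Thus

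$$|b^*(i)-g(z_i,\theta)|\le\gamma. \tag{4.2}$$

A given number is within $2\zeta$ of $U+\Delta\mathbb Z$ with probability at most $5\zeta/\Delta$. So, with probability at least $1-\delta$, none of the $J$ numbers $\psi_i(g(z_i,\theta))$ is. Condition on such a $U$.

To measure probe $i$, the network waits through the next $K=(p+1)K_0K_1$ occurrences of its symbol and examines every $(p+1)$th one. It averages the readings at the first $K_0$ examined hits, counting missing readings as zero. It converts the average into a label $\hat b$.

By the choice of $\eta$, each reading at a hit has conditional mean within $\zeta$ of $\psi_i(g(z_i,\theta))$. Each of the $K_0$ consecutive groups of $K_1$ examined occurrences lacks a hit with probability at most $(1-\rho)^{K_1}$. The Azuma-Hoeffding inequality then gives

$$\Pr(\hat b\ne b^*(i))\le K_0(1-\rho)^{K_1}+2e^{-2K_0\zeta^2}\le\beta. \tag{4.3}$$

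The last inequality holds for suitable powers of two $K_0,K_1$ with

$$\log K=O\big(\log(p+1)+\log(1/\rho)+\log(1/\zeta)+\log\log(1/\beta)\big). \tag{4.4}$$

*Step 3: The schedule.* A *task* $(i,b,k)$ consists of a probe, a label, and a depth $0\le k<D$. At every time the network draws a task from a fixed distribution of full support and tosses a start coin of bias $\langle\delta/(JK)\rangle$. It starts a *job* for the task if no job is running, the coin succeeds, and the symbol of $i$ is $e(t)$. The job measures probe $i$ and then spends a fixed number $T$ of steps computing. The schedule of jobs thus depends only on the symbols and these draws.

Let $C_\infty$ be the set of times followed by fewer than $K$ occurrences of their own symbol. It has at most $JK$ elements. With probability at least $1-\delta$, all start coins in $C_\infty$ fail. Assume this.

Let $C_t$ be the set of earlier times at which a job, if started, would still be running at $t$. Then $|C_t|\le JK+T$, and each time outside $C_\infty$ lies in only finitely many $C_t$.

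Call a symbol *recurrent* if it occurs infinitely often. Given a task with a recurrent symbol, choose occurrences $t_1<t_2<\cdots$ for which the sets $(C_{t_j}\setminus C_\infty)\cup\{t_j\}$ are disjoint. Consider the event that the coins in $C_{t_j}\setminus C_\infty$ fail, the coin at $t_j$ succeeds, and the task is drawn at $t_j$. These events are independent, and their probabilities are bounded away from zero. Hence, almost surely, every task with a recurrent symbol is performed infinitely often.

Condition on such a schedule. It is independent of the readings, so inequality 4.3 holds for each job.

*Step 4: The list.* The network stores an admissible list $v$ of at most $D$ pairs $(i,b)$, which the learner reads as $(z_i,b)$. The list is initially empty, and $\alpha(t)=h_v([x(t)])$. A job with task $(i,b,k)$ and measured label $\hat b$ acts as follows.

- If $v$ has length $k$ and appending $(i,b)$ is admissible, append it with probability $1/2$ if $\hat b=b$, and with probability $\lambda$ otherwise.
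- If $v$ has length $k+1$ and ends with $(i,b)$, remove that pair with probability $r$.
- In all other cases, do nothing.

During its last $T$ steps the job computes the committee of lemma 1 for the new list, one machine step per time step. Until the job ends, the old committee supplies the prediction.

The possible lists form a tree with at most $n$ nodes, and each task acts on a set of disjoint edges. Define a reference chain by replacing $\hat b$ with $b^*(i)$ in every job. Each job of this chain is a product of exchanges. Let $\pi=1$ at the root. Along each edge, multiply $\pi$ by $1/(2r)$ if the appended label is canonical, and by $\lambda/r$ otherwise. This one vector satisfies the hypothesis of lemma 2, part 1, for all tasks.

Let $\mu_j$ be the law of the reference chain after $j$ jobs. Since $\mu_0\le\pi$, we have $\mu_j\le\pi$ for all $j$. A list containing a noncanonical label has $\pi\le\lambda r^{-D}$. By equation 4.1, such lists have total probability at most $\delta$.

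Call a list $v$ *unfinished* if all its labels are canonical and some probe $i$ with a recurrent symbol has $|b^*(i)-h_v(z_i)|>2\gamma$. Such a list is sound by inequality 4.2, so its length is less than $D$. It therefore has a child $c(v)$ obtained by appending $(i,b^*(i))$. This edge is used infinitely often, and $\pi(v)=2r\,\pi(c(v))$. Lemma 2, part 1, gives

$$\mu_j(v)=2r\,\mu_j(c(v))+o(1).$$

Distinct lists have distinct children. The unfinished lists thus have total probability at most $\delta+o(1)$.

Now let $\mu_j'$ be the law of the actual list. On each active edge, the probability flow from child to parent is $r$ times the child's probability. The flow from parent to child differs by at most $\beta$ from the reference rate times the parent's probability. This follows from inequality 4.3, whatever the dependence between $\hat b$ and the list. Treating the disjoint edges one at a time, lemma 2, part 2, yields

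$$\mu_j'(A)\le\mu_j(A)+\delta\quad\text{for all }j\text{ and all sets }A.$$

Hence the list in force at time $t$ is canonical and not unfinished with probability at least $1-3\delta-o(1)$. For large $t$ the symbol $e(t)$ is recurrent, and $[x(t)]=z_i$ for a probe with that symbol. On the event just described,

$$|\alpha(t)-g(x(t),\theta)|\le|h_v(z_i)-b^*(i)|+|b^*(i)-g(z_i,\theta)|+|g(z_i,\theta)-g(x(t),\theta)|\le5\gamma .$$

Add the two exceptional events of steps 2 and 3, and remove the conditioning by the reverse Fatou lemma. The limiting failure probability is at most $5\delta$.

*Step 5: Size.* Equation 4.1 gives

$$\log n=O\big(D\log(J/\gamma)\big),\qquad \log(1/\lambda)=O\big(D\log(J/(\gamma\delta))\big),$$

$$\log\log(1/\beta)=O\big(\log n+\log\log(1/\lambda)\big). \tag{4.5}$$

Here $D=3L$, $\log J=O(L)$, and $p\le L$. By equation 4.4, all registers, counters, and biased coins have polynomial size. The committee is computed in polynomial space. Hence $\log T$ can be taken polynomial, and one step of that computation is a circuit of polynomial size. So is the evaluation of the median. ∎

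**Example 1.** Let $g$ be a rectified linear multilayer perceptron with output clipped to $[0,1]$. Let the environment consist of all its $W$ weights, each in $[-W,W]$. The Lipschitz constants in the weights and in the regressor are at most exponential in a polynomial of $W$. Fixed-point arithmetic therefore gives a description of size polynomial in $W$, $m$, $p$, and $\log(1/\gamma)$. By theorem 2, one fixed-weight network of polynomial size identifies all these plants under every exogenous digital input.

Intuitively, the updates caused by all the inputs preserve the same measure $\pi$. Frequent inputs therefore cannot erode what was learned from rare ones. The deliberate errors, made with probability $\lambda$, keep every exchange two-sided. This is what prevents the true measurement errors from accumulating.

## 5 Feedback Can Require Exponential Memory

In this section we show that the memory used in theorem 1 is sometimes necessary. The obstruction is the configuration that Hanneke and Yang (2015) introduced for active learning of binary functions.

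**Definition 3.** A *star of size $n$ with gap $\Delta$* consists of environments $\theta_0,\dots,\theta_n$ and regressors $x_1,\dots,x_n$ such that, for $1\le i,j\le n$ with $j\ne i$,

$$|g(x_i,\theta_i)-g(x_i,\theta_0)|>\Delta,\qquad g(x_j,\theta_i)=g(x_j,\theta_0).$$

Let $H$ denote the binary entropy function. We use the standard bound for random access codes (Nayak, 1999).

**Lemma 3.** *Let $b_1,\dots,b_n$ be independent fair bits, and let $s$ take at most $2^B$ values. Suppose each $b_i$ can be guessed from $s,b_1,\dots,b_{i-1}$, with error probabilities $\delta_i$ whose average is at most $\delta$. Then $B\ge(1-H(\delta))n$.*

**Proof.** The chain rule for mutual information and Fano's inequality give $B\ge\sum_i(1-H(\delta_i))$. Now use the concavity of $H$ and its monotonicity on $[0,1/2]$. ∎

**Theorem 3.** *Suppose a static plant has a star of size $n+1$ with gap $2\epsilon$. Every identifier that is $(\epsilon,\delta)$-accurate for feedback inputs has*

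$$B\ge(1-H(\delta))\,n$$

*bits, even if it is randomized and time-varying. The same bound holds for $Q$-feedback inputs if the identifier reads $y(t)$ only through $Q(y(t))$.*

**Proof.** Discard $\theta_{n+1}$ and rename $x_{n+1}$ as $x_0$. At this *idle* input, $\theta_0,\dots,\theta_n$ all give the same response. Distances between laws, and between corresponding rows of matrices, are in total variation.

For $1\le i\le n$, let $\ell_i$ be the likelihood ratio of the output at $x_i$ under $\theta_i$ to that under $\theta_0$. Given a positive integer $M$, the loop can attach to an output $y$ at $x_i$ a random *mark*, equal to 1 with probability $\min(1,\ell_i(y)/M)$. Let $c_{iM}>0$ be the probability of mark 1 under $\theta_0$. By monotone convergence, $Mc_{iM}\uparrow1$ as $M\to\infty$.

For input $x_i$ at time $t$, define the following objects.

- $A_i(t)$ is the transition matrix of the identifier under $\theta_0$. This includes $i=0$. The same matrix applies under $\theta_j$ for $j\ne i$.
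- $A_i'(t)$ is the transition matrix under $\theta_i$.
- $C_{iM}(t)$ gives the joint probabilities of a transition and mark 1 under $\theta_0$.
- $o_i(t)$ is the column vector of probabilities, given the state, that $|\alpha(t)-g(x_i,\theta_i)|\le\epsilon$.

Entrywise,

$$0\le C_{iM}\le A_i,\qquad MC_{iM}\le A_i',\qquad C_{iM}\mathbf 1=c_{iM}\mathbf 1. \tag{5.1}$$

*Step 1: Removing the clock.* For $t<t'$, multiply each matrix of time $t$ on the right by $A_0(t+1)\cdots A_0(t'-1)$. Form an array from these products, the vectors $o_i(t)$, and the law of $s(t)$ under the constant idle input.

The arrays lie in a countable product of compact intervals, which is a compact metrizable space. Apply Ramsey's theorem for pairs to finer and finer finite partitions of this space, and diagonalize. This gives an infinite set of times along which the array converges as $t\to\infty$, with $t<t'$ both in the set. Denote the limits by $A_i,A_i',C_{iM},o_i$, and $\mu$. They satisfy relations 5.1.

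An *experiment* starts from $\mu$ and selects an index in $\{0,\dots,n\}$ at each step. There are two kinds.

- In an experiment of type $j\ge1$, the indices are drawn in advance. The state moves by $A_j'$ at index $j$, and by $A_i$ at any other index $i$.
- In an experiment of type 0, one $M$ is fixed and the indices may depend on earlier marks. At index $i\ge1$, mark 1 goes with the transitions $C_{iM}$, and mark 0 with $A_i-C_{iM}$. At index 0 the state moves by $A_0$.

Suppose index $i\ge1$ is selected with certainty at an infinite sequence of steps, and let $\nu_1,\nu_2,\dots$ be the laws of the state on entering these steps. We claim that

$$\limsup_k\nu_ko_i\le\delta\ \text{ for type }0,\qquad \liminf_k\nu_ko_i\ge1-\delta\ \text{ for type }i. \tag{5.2}$$

Given $\eta>0$, choose times $t_1<t_2<\cdots$ from the infinite set above. Take them so sparse that the initial law, and the finitely many kernels used at each pair $(t_k,t_{k+1})$, differ from their limits by amounts summing to less than $\eta$. Perform step $k$ on the real plant at time $t_k$, and apply $x_0$ at all other times. This is a feedback input. By coupling, all the state laws are within $\eta$ of those of the experiment.

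The event defining $o_i(t)$ means an accurate prediction under $\theta_i$. It implies an inaccurate one under $\theta_0$, because of the gap. Condition 3.1 and $\eta\to0$ give relations 5.2.

*Step 2: A new input must be learned.* Put $N=|S|!$, so that $P^{Nk}$ converges as $k\to\infty$ for every stochastic matrix $P$ on $S$. For $I\subseteq\{1,\dots,n\}$, let $P_I$ be the average of the $A_i$ over $I\cup\{0\}$. Put

$$\Pi_I=\lim_kP_I^{Nk},\qquad \mu_I=\mu\Pi_I .$$

Fix a small $\eta>0$. Choose a multiple $h$ of $N$ so large that every $P_I^h$ is within $\eta$ of $\Pi_I$, and $A_0^{h-1+Nj}$ is within $\eta$ of $A_0^{h-1}$ for all $j\ge0$.

A *mixing run* consists of $h$ independent uniform indices from $I\cup\{0\}$. A *block* consists of index $i$ followed by $h-1$ idle steps.

For $i\notin I$, consider the type $i$ experiment consisting of one mixing run followed by blocks forever. There are finitely many pairs $(I,i)$. By relations 5.2, a single $k\ge1$ can therefore be chosen so that the vectors $r_i=(A_i'A_0^{h-1})^ko_i\in[0,1]^S$ satisfy

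$$\mu_Ir_i\ge1-\delta-2\eta\qquad\text{whenever }i\notin I. \tag{5.3}$$

*Step 3: The same evidence at an old input must be resisted.* Let $i\in I$. Choose $M$ so that $c=c_{iM}$ satisfies $k(1-Mc)\le\eta$.

A *trial* is a mixing run followed by $k$ blocks. It *succeeds* if the marks at the first steps of these blocks all equal 1. In an experiment of type 0, this has probability $c^k$ regardless of the past. Given success, the transition matrix of the trial is

$$P_I^h\,(c^{-1}C_{iM}A_0^{h-1})^k .$$

By relations 5.1, the stochastic matrix $c^{-1}C_{iM}$ is within $1-Mc$ of $A_i'$.

Choose $W$ with $(1-c^k)^W\le\eta$. A *round* has $W$ slots, each as long as a trial. Run trials until one succeeds, and fill any remaining slots with idle steps. End the round with one block, whose first step is called the *query*. Consider the type 0 experiment consisting of one mixing run followed by rounds forever. Its queries occur at deterministic steps.

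The recurrent classes of $P_I^N$ are closed and aperiodic. The rows of $\Pi_I$ indexed by such a class $\mathcal C$ all equal one law $\pi_{\mathcal C}$. Let $w_{\mathcal C}$ be the probability of being in $\mathcal C$ after the first mixing run. Then $\sum w_{\mathcal C}\ge1-\eta$. Since $\mu_I=\mu P_I^h\Pi_I$,

$$\mu_Ir_i\le\sum_{\mathcal C}w_{\mathcal C}\,\pi_{\mathcal C}r_i+\eta .$$

Because $i\in I$, every transition possible in this experiment has positive probability under $P_I$. Moreover, all runs, blocks, and slots have lengths divisible by $N$. Hence a state that is in $\mathcal C$ after the first mixing run is in $\mathcal C$ at the start of every trial.

Condition on $\mathcal C$ and on the first success of a given round occurring in a given slot. The expectation of $o_i$ at the query is then at least $\pi_{\mathcal C}r_i-3\eta$. The three losses come from the mixing run, the replacement of $c^{-1}C_{iM}$ by $A_i'$, and the extra idle steps. Given $\mathcal C$, a round has no success with probability at most $\eta$. Thus the state law $\nu$ at every query satisfies $\nu o_i\ge\mu_Ir_i-5\eta$. By relations 5.2,

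$$\mu_Ir_i\le\delta+5\eta\qquad\text{whenever }i\in I. \tag{5.4}$$

*Step 4: Counting.* Draw $I$ uniformly, and then draw $s$ from $\mu_I$. Guess that $i\notin I$ with probability $r_i(s)$. The vectors $r_i$ do not depend on $I$. By inequalities 5.3 and 5.4, each guess errs with probability at most $\delta+5\eta$. Apply lemma 3 and let $\eta\to0$.

For the last assertion, replace $y$ by $Q(y)$ throughout. Every cell has positive probability, so the likelihood ratios exist, and the marks depend only on $Q(y)$. ∎

**Example 2.** Let $\Theta=[0,1]^d$, let $g$ be 1-Lipschitz in $\theta$ for the maximum norm, and let $\epsilon\le1/3$. By theorem 1, $\lceil3/(2\epsilon)\rceil^d$ bits suffice under feedback. Now take

$$g(u,\theta)=\max(0,\,3\epsilon-\|u-\theta\|_\infty),\qquad u\in[0,1]^d .$$

In a grid of spacing $3\epsilon$, let one point be $\theta_0$ and let the others be the points $x_i=\theta_i$. This is a star with gap $2\epsilon$, so at least $(1-H(\delta))((3\epsilon)^{-d}-2)$ bits are necessary. For fixed $d$ and $\delta$, the worst-case memory is therefore of order $\epsilon^{-d}$. Storing $\theta$ to accuracy $\epsilon$ takes only $O(d\log(1/\epsilon))$ bits.

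Intuitively, the loop waits until the noise imitates convincing evidence about some input, and then withholds that input so that the mistake cannot be corrected. It needs only a preset schedule, coins, and three states: trying, failed, and succeeded. A finite identifier can defend itself only by ceasing to trust evidence at familiar inputs while still learning at new ones. It must therefore remember which inputs are familiar.

## 6 Two Combinatorial Dimensions Determine the Memory

In this section the plant is static, the input has $m$ bits, and $g$ takes only the values 0 and 1.

The *star number* $\mathfrak s$ is the largest size of a star with gap 0. The *Littlestone dimension* $\mathfrak l$ is the largest depth of a complete binary tree with the following property. Its internal nodes carry inputs, and every root-to-leaf path, read as an assignment of responses to the inputs on it, agrees with some $g(\cdot,\theta)$.

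We use the following theorem of Littlestone (1988).

**Theorem 4.** *There is a deterministic rule that predicts each response from the current input and the earlier input-response pairs, and that errs at most $\mathfrak l$ times on any sequence whose responses are given exactly by some $g(\cdot,\theta)$.*

Let $B_{\rm ex}$, $B_Q$, and $B_{\rm fb}$ be the least numbers of bits of an $(\epsilon,\delta)$-accurate identifier for exogenous, $Q$-feedback, and feedback inputs, respectively.

**Theorem 5.** *For a static plant with $m$-bit input and binary response, and for $0<\epsilon<1/2$,*

$$(1-H(\delta))\,\mathfrak l\ \le\ B_{\rm ex}\ \le\ B_Q\ =\ O\big((\mathfrak l+1)m+\log(1/\delta)\big), \tag{6.1}$$

$$(1-H(\delta))(\mathfrak s-1)\ \le\ B_{\rm fb}\ \le\ (m+2)\,\mathfrak s. \tag{6.2}$$

*The upper bounds are achieved by accommodative networks with that many state neurons, with coins in the first case and without coins in the second.*

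**Proof.** The lower bound in relation 6.1 adapts the communication argument of Feldman and Xiao (2015). Assume $\mathfrak l\ge1$. Choose a uniform path $(b_1,\dots,b_{\mathfrak l})$ in a tree as above, and an environment that agrees with it. Draw the inputs independently and uniformly from the $\mathfrak l$ internal nodes of the path.

Given $\eta>0$, there is a time $t$ at which the error probability is at most $\delta+\eta$ for all paths. Given the path, $s(t)$ is independent of $u(t)$. The input at the $i$th node is determined by $b_1,\dots,b_{i-1}$. Guess $b_i$ by rounding the prediction that $s(t)$ would give for that input. The average error probability is at most $\delta+\eta$. Apply lemma 3 and let $\eta\to0$.

Every exogenous input is a $Q$-feedback input, so $B_{\rm ex}\le B_Q$.

For the upper bound, repeat the proof of theorem 2(b) with $\gamma=1/8$. As learner, take the rule of theorem 4, applied to the labels rounded to 0 or 1. Every pair of a sound admissible list is an error of this rule, so $D=\mathfrak l+1$. Let the feedforward layers compute $h_v$ directly, so that $T=0$. The final error bound becomes $3\gamma<1$, which for binary values means equality. Here $p=0$, $\rho=1$, and $J=O(2^m)$. By equations 4.4 and 4.5, the list, the offset $U$, the task, and the counters occupy $O(Dm+\log(1/\delta))$ bits.

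The lower bound in relation 6.2 is theorem 3. For the upper bound, use the identifier of theorem 1 with $F=\{g(\cdot,\theta):\theta\in\Theta\}$ and $\gamma=1/8$. While the true function survives, the prediction is exact at all times that are not open. Each deletion imposes a constraint of the form $f(x)=b$.

Following Hanneke and Yang (2015), describe a reachable state $V$ by a minimal set of such constraints. For each of them, some function violates it and satisfies all the others. Together with any member of $V$, these functions form a star. Hence at most $\mathfrak s$ constraints are needed, and at most $(2^{m+1}+1)^{\mathfrak s}\le2^{(m+2)\mathfrak s}$ states are reachable. ∎

**Example 3.** Consider a single rectified linear neuron with unknown binary weights,

$$y(t)=\max\big(0,\ \theta\cdot u(t)-m+1\big)+\xi_t,\qquad \theta,\,u(t)\in\{-1,1\}^m .$$

Its response is 1 if $u(t)=\theta$ and 0 otherwise. Hence $\mathfrak l=1$, and there is a star of size $2^m-1$.

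For exogenous or $Q$-feedback inputs, $O(m+\log(1/\delta))$ bits suffice by theorem 5. Theorem 2 gives a network whose total size is polynomial in $m$ and $\log(1/\delta)$. For feedback inputs, theorems 1 and 3 give

$$(1-H(\delta))(2^m-2)\le B_{\rm fb}\le2^m .$$

The same lower bound holds under $Q$-feedback if the identifier reads only $Q(y)$, without the extra bit.

**Remark.** These results concern memory and network size. They do not give fast adaptation, and the networks constructed may take extremely long to adapt. The feedback law in theorem 3 depends on the design of the identifier, and the errors it causes may be far apart in time. The theorem does not bound the time-averaged error, and it does not apply to states of infinite precision.

## 7 Conclusion

This letter studies the accommodation of a constant environment over an unbounded horizon, for plants with a bounded response and additive gaussian noise. Neither observability nor excitation is needed. For a Lipschitz plant with exogenous digital inputs, a fixed-weight network with coins suffices whose size is polynomial in that of the plant's description. Under arbitrary feedback, a single neuron can force exponential memory on every identifier. For static plants with digital input and binary response, the two requirements are governed by the Littlestone dimension and the star number. For these plants, at fixed confidence, adjusting weights online can reduce the memory by at most a factor of the order of the input length. Whether polynomial size also suffices for exogenous analog inputs remains open.
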